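# Sharp Bounds for Simultaneous Optimization over Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the feasible allocations to $n\ge2$ users form a compact convex set of non-negative vectors. Let $R<\infty$ be the ratio of the best average allocation to the best minimum allocation. Goel and Meyerson showed that one feasible allocation approximates all symmetric, non-decreasing, concave profit functions vanishing at the origin within a factor $O(\min\{n,1+\log R\})$.

We determine the best factor $\alpha(n,R)$ that can be guaranteed. It equals the value of an explicit finite-dimensional maximization problem, and the worst case is a single budget constraint. We deduce that $\alpha(n,R)\le1+\ln R$, with equality in the limit $n\to\infty$ for every $R$. We also show that, up to an absolute additive constant for all $n$ and $R$,
$$\alpha(n,R)\approx\max_{0<s\le n}\ s\,\bigl(1-R^{-1/s}\bigr)\bigl(1-(n^2R)^{-1/s}\bigr).$$
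An allocation meeting the first bound, and the second up to an additive constant, can be found with $O(\log(nR))$ prefix maximizations. Finally, we find the exact worst-case factor for convex costs over compact convex sets.

**Keywords:** majorization, fairness, simultaneous optimization, convex programming, load balancing

## 1 Introduction

**Simultaneous optimization:** We wish to choose an allocation $x$ from a feasible set $K\subseteq\mathbb R^n_{\ge0}$ without knowing the profit function by which it will be judged. We know only that this function is a *canonical utility function*: it is symmetric, concave, non-decreasing, and zero at the origin. The sum, the minimum and the geometric mean are examples. The following notion is due to Goel and Meyerson [4].

**Definition 1** *A vector $x\in K$ is a simultaneous $\alpha$-approximation if $\alpha U(x)\ge U(y)$ for every $y\in K$ and every canonical utility function $U$. The least $\alpha$ for which one exists is denoted $\alpha^*(K)$.*

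Throughout, $n\ge2$, and a *convex program* is a non-empty compact convex set $K\subseteq\mathbb R^n_{\ge0}$. For profit problems we assume that some feasible vector is strictly positive. The *imbalance* of $K$ is
$$\frac{\max_{x\in K}\frac1n\sum_i x_i}{\max_{x\in K}\min_i x_i}.$$

**Definition 2** *For $R\ge1$, $\alpha(n,R)$ is the supremum of $\alpha^*(K)$ over convex programs with $n$ users and imbalance at most $R$.*

The existence theorems of [4, theorems 3.6 and 3.7] state that $\alpha(n,R)$ is at most $n$ and at most logarithmic in $R$. The proof of the latter gives $2+2\log_2R$. Using base $e$ in the same argument gives $e(1+\ln R)$.

**Our results:** The logarithmic order of growth cannot be lowered. We find the actual value of $\alpha(n,R)$.

1. **The worst case:** Which constraints make fairness hardest? We give an exact variational formula for $\alpha(n,R)$, and show that it is attained by a set of the form $\{x\ge0:\sum_iw_ix_i\le1\}$ (theorem 3.1).

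2. **Existence:** We prove (theorem 3.4) that
$$\alpha(n,R)\le1+(n-1)\bigl(1-R^{-1/(n-1)}\bigr)\le\min\{n,\ 1+\ln R\},$$
and that $\alpha(n,R)\to1+\ln R$ as $n\to\infty$. So $1+\ln R$ is the best bound in terms of $R$ alone.

3. **The number of users:** For finite $n$, the leading constant can be smaller still. Define
$$\Gamma(n,R)=\max_{0<s\le n}\ s\,\bigl(1-R^{-1/s}\bigr)\bigl(1-(n^2R)^{-1/s}\bigr).$$
We prove (theorem 3.7) that for all $n$ and $R$,
$$\Gamma(n,R)-19\ \le\ \alpha(n,R)\ \le\ \Gamma(n,R)+2.$$
For example, $\alpha(n,R)/\ln R$ tends to about $0.631$ when $R=n$, and to about $0.407$ when $R=2^n$.

4. **Algorithm:** Given an oracle that maximizes a prefix sum over $K$, at most $2+\log_2(nR)$ calls produce an allocation that meets the bound of item 2 and the bound $\Gamma(n,R)+3$ (section 3.4).

5. **Convex costs:** In section 4 we find the exact worst-case factor for load balancing over convex programs. It never exceeds $(\sqrt n+1)/2$.

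**Related Work:** Approximate majorization was introduced by Goel, Meyerson, and Plotkin [5]. Kumar and Kleinberg [8] proved upper and lower bounds on simultaneous guarantees for bandwidth allocation and other problems. Our starting point is the idea in [4] of averaging solutions that are optimal for different prefixes.

The closest later work is by Goel, Meyerson, and Weber [6], who study the "fairness ratio" $1/\alpha^*$. According to their abstract, on which we rely, they give a logarithmic guarantee for convex environments and solve a class of problems with linear budget constraints. We therefore claim no novelty for analyzing a budget constraint. To our knowledge, it was not known that such constraints are the worst case, and the sharp values above are new.

Cho and Goel [3] obtained logarithmic guarantees with distributed algorithms. Banerjee, Munagala, Shen, and Wang [1] quote the general bound of [4] and improve on it for a particular persuasion problem. For costs, Chakrabarty and Swamy [2] approximate the best factor of a given instance, and Gupta, Moondra, and Singh [7] allow several solutions in place of one. The value $(\sqrt n+1)/2$ appears in the work of Wan [11] on fractional scheduling on related machines. Section 4 extends that upper bound to all convex programs.

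## 2 Approximate Majorization and Chains

Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted coordinates of $x$. Write $P_j(x)$ for the sum of the $j$ smallest coordinates, and $P_j^*$ for its maximum over $K$. A feasible $x$ is *$\alpha$-fair* if $\alpha P_j(x)\ge P_j^*$ for $j=1,\dots,n$.

**Theorem 2.1** [4, theorem 2.2] *A feasible vector is a simultaneous $\alpha$-approximation exactly when it is $\alpha$-fair.*

Put $P_0=0$, extend $P_t(x)$ to real $t\in[0,n]$ by linear interpolation, and let $P_t^*=\max_{x\in K}P_t(x)$. Since
$$P_t(x)=\min\Bigl\{c\cdot x:\ c\in[0,1]^n,\ \textstyle\sum_ic_i=t\Bigr\},$$
the function $P_t(x)$ is concave in $x$. It is convex in $t$, so $P_t^*$ is also convex in $t$. We have $P_t^*\ge tP_1^*$, and the imbalance of $K$ is $P_n^*/(nP_1^*)$.

We will approximate the curve $t\mapsto P_t^*$ by piecewise linear functions.

**Definition 3** *A chain consists of breakpoints $0=t_0<t_1<\dots<t_k=n$ and slopes $0<\sigma_1\le\dots\le\sigma_k$. It defines the continuous function $f$ with $f(0)=0$ and slope $\sigma_j$ on the $j$-th piece $[t_{j-1},t_j]$. Put $\sigma_0=0$, $\Delta_j=t_j-t_{j-1}$, $p_j=f(t_j)$, and*
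$$\lambda_j=\frac{(\sigma_j-\sigma_{j-1})\Delta_j}{p_j},\qquad\Psi=\sum_{j=1}^k\lambda_j.$$
*We call $\Psi$ the weight of the chain and $f(n)/(n\sigma_1)$ its imbalance. The chain is integral if every $t_j$ is an integer.*

Note that $\lambda_1=1$ and $0\le\lambda_j\le1$. With $z_+=\max\{z,0\}$, we have
$$f(t)=\sum_{j=1}^k\lambda_j\,\frac{p_j}{\Delta_j}\,(t-t_{j-1})_+.\tag{1}$$

A change of variables simplifies the weights. Let $W_j=p_j+\sigma_j(n-t_j)$ be the value at $n$ of the line through the $j$-th piece, with $W_0=0$. For $0\le j<k$ let
$$q_j=\frac{p_j}{n-t_j},\qquad \tau_j=\frac{t_j}{n-t_j}.$$

**Lemma 2.2** *For fixed breakpoints, chains correspond bijectively to sequences $0<W_1\le\dots\le W_k$. The imbalance is $W_k/W_1$, and $\lambda_k=1-W_{k-1}/W_k$. For $1\le j<k$,*
$$q_j-q_{j-1}=\frac{W_j(\tau_j-\tau_{j-1})}{n},\qquad\lambda_j=\Bigl(1-\frac{W_{j-1}}{W_j}\Bigr)\Bigl(1-\frac{q_{j-1}}{q_j}\Bigr).$$

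**Proof:** We also have $W_j=p_{j-1}+\sigma_j(n-t_{j-1})$, and therefore
$$W_j-W_{j-1}=(\sigma_j-\sigma_{j-1})(n-t_{j-1}).$$
Together with $W_1=n\sigma_1$ and $W_k=p_k$, this gives the first three claims. For $j<k$, the two expressions for $W_j$ give
$$q_j-q_{j-1}=\frac{W_j}{n-t_j}-\frac{W_j}{n-t_{j-1}}=\frac{W_j\Delta_j}{(n-t_j)(n-t_{j-1})},$$
which equals $W_j(\tau_j-\tau_{j-1})/n$. Multiplying the two displayed equations and dividing by $W_jq_j$ gives the formula for $\lambda_j$. ■

## 3 Concave Profits

### 3.1 An exact formula

**Theorem 3.1** *For all $n\ge2$ and $R\ge1$, $\alpha(n,R)$ equals the maximum weight of an integral chain of imbalance at most $R$. It is attained by a convex program of the form $\{x\ge0:\sum_iw_ix_i\le1\}$ with all $w_i>0$.*

The maximum exists: there are finitely many choices of breakpoints, and after scaling to $\sigma_1=1$ the slopes range over a compact set. The theorem thus follows from the next two lemmas.

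**Lemma 3.2** *Given an integral chain, let $w_i=f(i)-f(i-1)$ and $K=\{x\ge0:\sum_iw_ix_i\le1\}$. Then $K$ has the same imbalance as the chain, and $\alpha^*(K)\ge\Psi$.*

**Proof:** We have $P_1^*=1/f(n)$ and $P_n^*=1/\sigma_1$, which proves the first claim. It is feasible to give $1/p_j$ to each of the first $t_j$ users and nothing to the rest. Hence $P^*_{n-t_{j-1}}\ge\Delta_j/p_j$. If $x$ is $\alpha$-fair, then
$$1\ge\sum_iw_ix_i=\sum_j(\sigma_j-\sigma_{j-1})\sum_{i>t_{j-1}}x_i\ge\sum_j(\sigma_j-\sigma_{j-1})P_{n-t_{j-1}}(x)\ge\frac\Psi\alpha.\qquad■$$

**Lemma 3.3** *For every convex program $K$ of imbalance at most $R$, some integral chain of imbalance at most $R$ has weight at least $\alpha^*(K)$.*

**Proof:** Scale so that $P_1^*=1$ and $P_n^*\le nR$. By theorem 2.1 and the minimax theorem for continuous concave-convex functions on compact convex sets [10],
$$\frac1{\alpha^*}=\max_{x\in K}\min_{1\le t\le n}\frac{P_t(x)}{P_t^*}=\min_\pi\max_{x\in K}\sum_{t=1}^n\pi_t\frac{P_t(x)}{P_t^*}.$$
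Here $t$ is an integer and $\pi$ ranges over probability vectors. For an optimal $\pi$, put $\mu_t=\alpha^*\pi_t/P_t^*$. Then
$$\sum_t\mu_tP_t^*=\alpha^*,\qquad\sum_t\mu_tP_t(y)\le1\quad\text{for all }y\in K.\tag{2}$$

Define $\Phi(i)=\sum_t\mu_t(t-i)_+$ for $i=0,\dots,n$. For $y\in K$, let $c_i=y_{(i+1)}-y_{(i)}\ge0$, where $y_{(0)}=0$. Then $P_t(y)=\sum_{i=0}^{n-1}c_i(t-i)_+$, so (2) gives
$$\sum_{i=0}^{n-1}c_i\Phi(i)\le1.\tag{3}$$
Taking $y$ with $y_{(1)}=1$ shows that $\Phi(0)\le1$.

Let $m$ be the least integer in $[0,n]$ with $\Phi(m)\le(n-m)/(nR)$. It exists because $\Phi(n)=0$. We will construct an integral chain with $\sigma_1\ge1$ and $p_k\le nR$ such that
$$p_j\ge P^*_{t_j}\quad\text{and}\quad p_j\Phi(t_{j-1})\le\Delta_j\qquad(1\le j\le k).\tag{4}$$

If $m=0$, a single piece with $p_1=nR$ works. Otherwise $\Phi(i)>(n-i)/(nR)>0$ for $i<m$, and we may define the convex function
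$$g(t)=\max_{0\le i<m}\frac{(t-i)_+}{\Phi(i)}.$$
It satisfies $g(0)=0$, $g(t)\ge t$ and $g(n)\le nR$. For integers $t\le m$, (3) gives $P_t(y)\le g(t)\sum_ic_i\Phi(i)\le g(t)$, so $g(t)\ge P_t^*$.

Start at $t=m$. While $t>0$, move to an index $i$ attaining the maximum in $g(t)$. Such an index is smaller than $t$, because $g(t)>0$. List the visited points as $0=t_0<\dots<t_l=m$, and set $p_j=g(t_j)$. Then (4) holds for $j\le l$.

If $m<n$, append the breakpoint $n$ with value $nR$. It satisfies (4) by the definition of $m$. The slopes are non-decreasing, since all the points lie on the graph of $g$, except that the last may lie above it. Also $\sigma_1=g(t_1)/t_1\ge1$. This completes the construction.

The chain has imbalance at most $R$. By (4) and the convexity of $P_t^*$, we have $f(t)\ge P_t^*$ for all $t$. Now (2), (1) and (4) give
$$\alpha^*\le\sum_t\mu_tf(t)=\sum_j\lambda_j\frac{p_j\Phi(t_{j-1})}{\Delta_j}\le\Psi.\qquad■$$

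### 3.2 The sharp bound in terms of the imbalance

**Theorem 3.4** *For all $n\ge2$ and $R\ge1$,*
$$\alpha(n,R)\le1+(n-1)\bigl(1-R^{-1/(n-1)}\bigr)\le\min\{n,\ 1+\ln R\}.$$
*For each fixed $R$, $\lim_{n\to\infty}\alpha(n,R)=1+\ln R$.*

**Proof:** Take any chain, integral or not, with at most $n$ pieces and imbalance at most $R$. Lemma 2.2 gives $\Psi\le1+\sum_{j=2}^k(1-W_{j-1}/W_j)$. The ratios $W_{j-1}/W_j$ in this sum have product at least $1/R$. Pad them with ones until there are $n-1$ of them. The inequality of arithmetic and geometric means yields
$$\Psi\le1+(n-1)\bigl(1-R^{-1/(n-1)}\bigr).\tag{5}$$
The upper bounds now follow from theorem 3.1 and $1-e^{-z}\le\min\{1,z\}$.

For the limit, fix $k\ge2$. For large $n$, take $t_j=\lfloor n^{j/k}\rfloor$ and $W_j=R^{(j-1)/(k-1)}$ for $1\le j\le k$. For $2\le j<k$ we have $q_{j-1}/q_j\le p_{j-1}/p_j\le t_{j-1}/t_j\to0$. Hence
$$\liminf_{n\to\infty}\alpha(n,R)\ge1+(k-1)\bigl(1-R^{-1/(k-1)}\bigr).$$
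The right side tends to $1+\ln R$ as $k\to\infty$. ■

### 3.3 The dependence on the number of users

The upper bound above discards the factor $1-q_{j-1}/q_j$. We now keep it. Let $\phi(a,b)=(1-e^{-a})(1-e^{-b})$. For $R>1$, let $s$ attain the maximum defining $\Gamma=\Gamma(n,R)$, and put
$$a=\frac{\ln R}s,\qquad b=\frac{\ln(n^2R)}s,\qquad A=e^{-a}(1-e^{-b}),\qquad B=e^{-b}(1-e^{-a}).\tag{6}$$
Thus $\Gamma=s\,\phi(a,b)$, and $(A,B)$ is the gradient of $\phi$ at $(a,b)$. The function $\phi$ is not concave, so we need a substitute for Jensen's inequality.

**Lemma 3.5** *Let $R>1$ and $h(z)=z/(e^z-1)$. Then $h(a)+h(b)\le1$. Moreover, if at most $n$ non-negative pairs $(a_j,b_j)$ satisfy $\sum_ja_j\le\ln R$ and $\sum_jb_j\le\ln(n^2R)$, then $\sum_j\phi(a_j,b_j)\le\Gamma$.*

**Proof:** At the maximizer $s$, the derivative of the expression defining $\Gamma$ is
$$c=\phi(a,b)-Aa-Bb=\phi(a,b)\bigl(1-h(a)-h(b)\bigr).$$
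So $c\ge0$, and $c=0$ unless $s=n$. This proves the first claim. Put $u=e^{-a}$ and $v=e^{-b}$. Since $h(z)>e^{-z}$, we also obtain $u+v<1$.

We show that $G(a',b')=\phi(a',b')-Aa'-Bb'$ is at most $c$ on the non-negative quadrant. The function $G$ tends to $-\infty$ at infinity and is non-positive on the axes. If it exceeded $c$, it would therefore have an interior maximum at a point other than $(a,b)$.

Write $u'=e^{-a'}$ and $v'=e^{-b'}$. Critical points satisfy $u'(1-v')=A$ and $v'(1-u')=B$. Subtracting gives $u'-v'=A-B$, so $u'$ solves a quadratic equation. The two solutions of the system are $(u,v)$ and $(1-v,1-u)$. The Hessian of $G$ has determinant $u'v'(1-u'-v')$, which is negative at the second solution. That point is not a maximum, so $G\le c$.

Summing over the pairs, and using $cn=cs$, we get
$$\sum_j\phi(a_j,b_j)\le Asa+Bsb+cn=s\,\phi(a,b).\qquad■$$

**Lemma 3.6** *In a chain with at most $n$ pieces and imbalance at most $R$, the pieces contained in $[1,n-1]$ contribute at most $\Gamma(n,R)$ to the weight.*

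**Proof:** If there are no such pieces, or if $R=1$, the contribution is zero. Otherwise let their indices be $i+1,\dots,l$. By lemma 2.2, $\lambda_j=\phi(a_j,b_j)$ with $a_j=\ln(W_j/W_{j-1})$ and $b_j=\ln(q_j/q_{j-1})$. The $a_j$ sum to at most $\ln R$.

Since $t_i\ge1$ and $t_l\le n-1$, we have $q_i\ge\sigma_1/n$ and $q_l\le p_l\le nR\sigma_1$. So the $b_j$ sum to at most $\ln(n^2R)$, and lemma 3.5 applies. ■

**Theorem 3.7** *For all $n\ge2$ and $R\ge1$, $\ \Gamma(n,R)-19\le\alpha(n,R)\le\Gamma(n,R)+2$.*

In an integral chain, every piece except the first and last lies in $[1,n-1]$. The upper bound therefore follows from theorem 3.1 and lemma 3.6. The lower bound needs a careful choice of integer breakpoints and is proved in appendix A.

Substituting $z=(\ln R)/s$ in the definition of $\Gamma$ gives the following consequences as $n\to\infty$.

1. If $R=n^\theta$ for a fixed $\theta>0$, then $\alpha(n,R)=\kappa(\theta)\ln R+O(1)$, where
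$$\kappa(\theta)=\max_{z>0}\frac{(1-e^{-z})(1-e^{-(1+2/\theta)z})}z.$$
Numerically, $\kappa(1)\approx0.631$.

2. If $\ln R/\ln n\to\infty$ and $\ln R\le n$, then
$$\frac{\alpha(n,R)}{\ln R}\to\max_{z>0}\frac{(1-e^{-z})^2}z\approx0.407.$$
Indeed, replacing $n^2R$ by $R$ changes $\Gamma$ by at most $2\ln n$, and the maximizer $z\approx1.256$ respects the constraint $s\le n$.

### 3.4 Algorithm

A *prefix oracle* takes a real $t\in(0,n]$ and returns a maximizer of $P_t$ over $K$. We have
$$P_t(x)=\max_u\Bigl\{\sum_i\min\{x_i,u\}-(n-t)u\Bigr\}.$$
So for linear constraints, one call amounts to solving the linear program of [4, lemma 3.1] with $t$ in place of $j$.

**Theorem 3.8** *Let $K$ be a convex program of imbalance $R$. With at most $\min\{n,\,2+\log_2(nR)\}$ calls to a prefix oracle, we can find an $\alpha$-fair vector with*
$$\alpha\le\min\Bigl\{1+(n-1)\bigl(1-R^{-1/(n-1)}\bigr),\ \Gamma(n,R)+3\Bigr\}.$$

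**Proof:** We apply Newton's method to the function $P_t^*$. Start at $t=n$. While $t>0$, obtain a maximizer $y$ of $P_t$, let $v=y_{(\lceil t\rceil)}$, and replace $t$ by $t-P_t^*/v$.

We have $(t-\lceil t\rceil+1)v\le P_t^*\le tv$. So $v>0$, and the new value of $t$ lies in $[0,\lceil t\rceil-1]$. The process therefore ends after $k\le n$ calls. List the visited points as $0=t_0<\dots<t_k=n$, and let $y^j$ and $v_j$ be the vector and slope found at $t_j$.

The values $p_j=P^*_{t_j}$ define a chain with $v_j=p_j/\Delta_j$. Its imbalance is at most $R$, since $\sigma_1\ge P_1^*$. We output
$$x=\frac1\Psi\sum_j\lambda_jy^j\in K.$$
The convex function $t\mapsto P_t(y^j)$ is non-negative and has left derivative $v_j$ at $t_j$. Hence $P_t(y^j)\ge v_j(t-t_{j-1})_+$ for all $t$. Concavity in $x$, equation (1), and convexity of $P_t^*$ give
$$\Psi P_t(x)\ge\sum_j\lambda_jv_j(t-t_{j-1})_+=f(t)\ge P_t^*.$$
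Thus $x$ is $\Psi$-fair, and (5) gives the first bound.

The remaining claims are trivial if $k=1$, so let $k\ge2$. Then $t_{k-1}\le n-1$, and $t_2>1$ because $t_1>0$. At most three pieces therefore fail to lie in $[1,n-1]$, and lemma 3.6 gives the second bound.

We count the calls by Radzik's argument for Newton's method [9]. For $j\ge2$ we have $p_j\ge P_{t_j}(y^{j-1})\ge p_{j-1}+v_{j-1}\Delta_j$. Dividing by $p_j$ gives $p_{j-1}/p_j+v_{j-1}/v_j\le1$, and hence $p_{j-1}v_{j-1}\le p_jv_j/4$. Scale so that $P_1^*=1$. Then $p_2,v_2\ge1$ and $v_k\le p_k=nR$, so $4^{k-2}\le(nR)^2$. ■

## 4 Convex Costs

Let $S_j(x)$ be the sum of the $j$ largest coordinates of $x$, and $S_j^*$ its minimum over $K$. A feasible $x$ is *$\alpha$-balanced* if $S_j(x)\le\alpha S_j^*$ for all $j$. By [4, theorem 2.3], this is equivalent to $C(x/\alpha)\le C(y)$ for all $y\in K$ and all symmetric, convex, non-decreasing $C$ with $C(0)=0$. Here it suffices to mix two solutions.

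**Theorem 4.1** *Let $K$ be a convex program with $0\notin K$, and let $c=S_n^*/S_1^*\in[1,n]$. Then $K$ contains an $\alpha$-balanced vector with*
$$\alpha=\frac{n-1}{c+n/c-2}\le\frac{\sqrt n+1}2.$$
*For every $n\ge2$ and $c\in[1,n]$, some such program admits no smaller $\alpha$.*

**Proof:** Scale so that $S_1^*=1$. Let $y$ minimize $S_1$ and let $z$ minimize $S_n$. Put $x=\theta y+(1-\theta)z$, where $\theta=(c-1)/(c+n/c-2)\in[0,1]$. Since $S_j$ is convex,
$$S_j(x)\le L(j):=\theta j+(1-\theta)c.$$
Substitution gives $L(1)=\alpha S_1^*$ and $L(n)=\alpha S_n^*$. The sequence $S_j^*$ is concave in $j$, being a minimum of concave sequences. Hence $L(j)\le\alpha S_j^*$ for all $j$. The inequality $c+n/c\ge2\sqrt n$ gives the stated bound on $\alpha$.

For tightness, let $K$ be the segment joining $y=(1,\dots,1)$ and $z=(c,0,\dots,0)$. Then $S_1^*=1$, $S_n^*=c$, and $S_j(x)=L(j)$. Moving from $x$ towards $z$ does not decrease $S_1$, and moving towards $y$ does not decrease $S_n$. ■

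## A Proof of the lower bound in theorem 3.7

We will prove the following statement:

> For all $n\ge2$ and $R>1$, some integral chain has imbalance at most $8R$ and weight at least $\Gamma(n,R)-16$.

This suffices. If $R\le8$, then $\Gamma(n,R)\le\ln R<3$ and the lower bound is trivial. If $R>8$, apply the statement to $R/8$ and use theorem 3.1. The two partial derivatives of $\phi$ sum to at most $1$, so $\Gamma(n,R/8)\ge\Gamma(n,R)-\ln8$. Finally, $16+\ln8<19$.

We use the notation (6), abbreviate $\phi(a,b)$ to $\phi$, and put
$$\beta=b-a=\frac{2\ln n}s.$$
We may assume $s\ge10$, since otherwise $\Gamma<10$ and a single piece suffices. There are two cases.

### A.1 The case $\beta\ge1$

**Choosing the breakpoints:** Let $k=\lfloor s\rfloor-5$. For $1\le j<k$, put
$$\theta_j=\frac{e^{\beta(j+2)}}n,\qquad z_j=\frac{n\theta_j}{1+\theta_j},\qquad\gamma_j=\frac{\theta_j+1/\theta_j}n,$$
and let $t_j$ be an integer nearest to $z_j$. Since $n^2=e^{\beta s}$, summing two geometric series gives
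$$\sum_j\gamma_j\le\frac{e^{-4}+e^{-3}}{1-e^{-1}}<\frac19.$$
Rounding changes $z_j$ and $n-z_j$ by relative amounts at most $(1+1/\theta_j)/(2n)$ and $(1+\theta_j)/(2n)$. These sum to at most $\gamma_j$. Thus $0<t_j<n$, and $\tau_j=\theta_j(1+\xi_j)$ with $|\xi_j|\le\gamma_j/(1-\gamma_j)$. In particular $\sum_j|\xi_j|\le1/8$.

Define $\eta_j$ by
$$\tau_j-\tau_{j-1}=(1-e^{-\beta})\,\theta_j\,(1+\eta_j).$$
Then $1+\eta_1=(1+\xi_1)/(1-e^{-\beta})$, so $|\eta_1|<1$. For $j\ge2$ we have $\eta_j=(\xi_j-e^{-\beta}\xi_{j-1})/(1-e^{-\beta})$, so
$$\sum_{j\ge2}|\eta_j|\le\frac18\cdot\frac{e+1}{e-1}<1.$$
Hence the $t_j$ are strictly increasing, and $\sum_j|\eta_j|\le2$.

**Bounding the weight:** Set $t_k=n$ and $W_j=e^{aj}$ for $1\le j\le k$. The imbalance is $e^{a(k-1)}\le R$. By lemma 2.2, $q_j-q_{j-1}$ is a fixed multiple of $e^{bj}(1+\eta_j)$. Put
$$\bar\eta_j=(1-e^{-b})\sum_{l=0}^{j-1}e^{-bl}|\eta_{j-l}|,$$
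so that $\sum_j\bar\eta_j\le2$. For $2\le j<k$,
$$1-\frac{q_{j-1}}{q_j}=\frac{1+\eta_j}{\sum_{l=0}^{j-1}e^{-bl}(1+\eta_{j-l})}\ge(1-e^{-b})\frac{1-|\eta_j|}{1+\bar\eta_j}.$$
It follows that $\lambda_j\ge\phi\cdot(1-|\eta_j|-\bar\eta_j)$. Therefore
$$\Psi\ge1+(k-6)\phi\ge1+(s-12)\phi\ge\Gamma-11.$$

### A.2 The case $\beta<1$

Here $a\ge\ln2$. Otherwise, as $h$ is decreasing, we would have $h(a)+h(b)>h(\ln2)+h(1+\ln2)>1$, contrary to lemma 3.5.

Let $r=\lfloor(s-1)/2\rfloor$ and $k=2r+1\le s\le n$. We index the $k$ pieces by $j=-r,\dots,r$. Note that $2r\ge s-3$ and
$$\ln n-\tfrac32\le\beta r\le\ln n.$$

**Choosing the lengths:** We use Jefferson's apportionment rule. Start with all $\Delta_j=1$. Until the lengths sum to $n$, add one to a length that minimizes $(\Delta_j+1)e^{\beta|j|}$. Let $H$ be the final value of this minimum, and put $d_j=He^{-\beta|j|}$. The minimum never decreases during the process, so
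$$d_j-1\le\Delta_j\le\max\{1,d_j\}.\tag{7}$$
Since $H\le\Delta_0+1\le n$, we have $\Delta_{\pm r}\le e^{3/2}$, and hence $\Delta_{\pm r}\le4$.

**Bounding the rounding errors:** Consider adjacent indices $i,j$ with $|i|=|j|+1$, so that $d_j=e^\beta d_i$. Then $\Delta_j\ge\Delta_i$. This is clear if $\Delta_i=1$, and otherwise (7) gives $\Delta_j\ge d_j-1>\Delta_i-1$.

Define the *error* of the pair to be $\epsilon=\ln(\Delta_j/\Delta_i)-\beta$. We claim that
$$-1/\Delta_i\le\epsilon\le\ln(1+1/\Delta_i).\tag{8}$$
The upper bound is clear if $\Delta_j=1$. Otherwise it follows from $\Delta_j\le e^\beta d_i\le e^\beta(\Delta_i+1)$. The lower bound is clear if $\Delta_i=1$, since $\beta<1$. Otherwise $e^\beta\Delta_i\le d_j\le\Delta_j+1$, which gives $\epsilon\ge-1/\Delta_j\ge-1/\Delta_i$.

We next bound the sum of the squared errors. On each side of $0$, the pairs with $\Delta_j>\Delta_i$ have distinct values of $\Delta_i$. By (8), all such pairs together contribute at most $\pi^2/3$. Every other pair has $\epsilon=-\beta$, so (8) and (7) give $\Delta_i\le1/\beta$ and $d_i\le2/\beta$. We bound the contribution of these other pairs in two subcases.

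1. If $k>n/2$, they contribute at most $s\beta^2=4(\ln n)^2/s\le8(\ln n)^2/n<5$.

2. If $k\le n/2$, summing (7) gives $n\le k+3H/\beta$, so $H\ge n\beta/6$. Then $d_i\le2/\beta$ implies
$$\beta|i|\ge\ln(n\beta^2/12)\ge\beta r-\ln(12/\beta^2).$$
There are at most $2+(2/\beta)\ln(12/\beta^2)$ such indices $i$. They contribute at most
$$2\beta^2+2\beta\ln(12/\beta^2)\le2+2\ln12<7.$$

Writing $\epsilon_j$ for the error of the pair $\{j-1,j\}$, we conclude that
$$\sum_{j=-r+1}^r\epsilon_j^2\le11.\tag{9}$$

**Choosing the slopes:** We prescribe the increase $g_j=\sigma_j\Delta_j$ of $f$ on each piece. Let $g_{-r}=1$. Let $g_j=e^bg_{j-1}$ for $-r<j\le0$, and $g_j=e^ag_{j-1}$ for $j\ge1$. Then
$$\frac{\sigma_j}{\sigma_{j-1}}=\begin{cases}e^{a-\epsilon_j}&\text{if }-r<j\le0,\\ e^{b+\epsilon_j}&\text{if }j\ge1.\end{cases}$$
These ratios are at least $1$, because $-\beta\le\epsilon_j\le\ln2\le a$. So we have an integral chain.

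Summing geometric series gives $g_j/p_j\ge1-e^{-b}$ for $j\le0$, and $g_j/p_j\ge1-e^{-a}\ge1/2$ for all $j$. Since $r(a+b)\le\ln(nR)$, the imbalance is
$$\frac{p_r\Delta_{-r}}n\le\frac{8e^{r(a+b)}}n\le8R.$$

**Bounding the weight:** We have $\lambda_j=(1-\sigma_{j-1}/\sigma_j)\,g_j/p_j$. Hence
$$\lambda_j\ge\begin{cases}\phi-A(e^{\epsilon_j}-1)&\text{if }-r<j\le0,\\ \phi-B(e^{-\epsilon_j}-1)&\text{if }j\ge1.\end{cases}$$
Put $L=\ln\Delta_0-\beta r\le3/2$. The errors telescope:
$$\sum_{j\le0}\epsilon_j=L-\ln\Delta_{-r}\le L,\qquad\sum_{j\ge1}\epsilon_j=L-\ln\Delta_r\ge L-\ln4.$$
Finally, use (9), the bounds $0\le B\le A\le1$, and the inequality $e^z-1\le z+z^2$ for $|z|\le1$. We obtain
$$\Psi\ge1+2r\phi-(A-B)L-\ln4-11\ge\Gamma-2-\tfrac32-\ln4-11>\Gamma-16.$$
This proves the statement, and with it theorem 3.7. ■
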